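\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}

\title{Grid-Forming Storage Networks: A Three-Halves Law for Guaranteed Small-Signal Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the order of the damping that droop-controlled grid-forming storage can guarantee in the linearized, lossless angle dynamics of a grid with synchronous generators. The answer is expressed through a coupling index $\alpha\in[0,1]$ computed from the network and the inertias. A closed-form choice of droop gains gives every mode with natural frequency between $0.1$ and $1$\,Hz a damping ratio of at least $\alpha^{3/2}/7$, for any topology and size, even if the generators are undamped. The exponent is optimal in the worst case as $\alpha\to0$: on some networks no constant local gains do better than order $\alpha^{3/2}$. For $\alpha$ polynomially small in the network size, it is NP-hard to distinguish such networks from those on which order $\alpha$ is attainable. A guarantee linear in $\alpha$ is recovered if the inverters share measurements. For undamped generators it is also recovered by an idealized periodic reset of the inverter angles, which needs only a sufficiently fast common clock, with a constant that depends on the clock period.
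\end{abstract}

\section{Introduction}

Networks of storage units interfaced through grid-forming inverters (GFMs) have been proposed as a core component of the bulk grid \cite{source}. One service expected of them is the damping of inter-area oscillations among synchronous generators (SGs). For a droop-controlled GFM, this service depends on the power-frequency gain, which can be wrong in either direction. With a very large gain the inverter angle follows the grid and little power is exchanged. With a very small gain the angle hardly moves and little energy is dissipated.

Chatterjee \emph{et al.} \cite{source} studied this effect through eigenvalue sensitivities. Using a large-gain expansion, they obtained necessary conditions for a reduction of droop to improve damping, and they observed the reversal of the trend on the IEEE 68-bus system. Their analysis leaves open the question that a planner has to answer: how much damping can a storage network guarantee to all inter-area modes at once, and with which gains?

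Previous guarantees rest on additional structure. Root-locus designs \cite{jiang,wang} give explicit damping ratios when the dynamics at all buses are proportional \cite{paganini}, which excludes a mix of machine buses and inertia-free storage buses. The local gain condition of \cite{zhu} admits heterogeneous devices, but every device must satisfy it, and an undamped machine violates it at low frequencies. In structural dynamics, it is classical that the damping available to one mode is governed by the difference between its free and locked stiffness \cite{hagood,main}. That theory suggests the index used here, but it does not say whether one set of local gains can serve many modes. On the complexity side, NP-hardness is known for general decentralized stabilization with bounded gains \cite{blondel} and for parameter-independent stability of partially damped networks \cite{koerts}. Neither result identifies the level of damping at which tuning becomes hard.

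In this paper, we answer the question for the linearized, lossless model of \cite{source}, with a separate gain at each unit. The coupling index $\alpha$ is the smallest fraction of stiffness that a slow swing pattern loses when the storage angles are released from being held fixed. The results are as follows.
\begin{enumerate}
\item An explicit droop rule guarantees a damping ratio of $\alpha^{3/2}/7$ throughout the inter-area band (Theorem~\ref{thm:floor}). No weak coupling, modal separation or bound on grid strength is assumed.
\item For constant local gains, the exponent $3/2$ cannot be lowered, already with four SGs and six storage units. When $\alpha$ is polynomially small, it is NP-hard to decide whether the best damping is at most of order $\alpha^{3/2}$ or at least of order $\alpha$ (Theorem~\ref{thm:limit}).
\item The exponent becomes $1$ if the units share their power measurements (Theorem~\ref{thm:floor}). For undamped SGs it also becomes $1$, with no such sharing, under an idealized clocked droop whose period is at most a quarter of the shortest swing period (Theorem~\ref{thm:clock}).
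\end{enumerate}
Clocked droop borrows the idea of removing stored energy by resetting from vibration control \cite{bobrow,bupp}. The contribution here is its exact modal analysis on a network and its separation from every constant local tuning.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} introduces the model and the index. Section~\ref{sec:main} contains the main results and their design consequences. A two-area example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $\ii$ for the imaginary unit, $\one$ for the vector of ones, $x^H$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\preceq$ and $\prec$ refer to the order on Hermitian matrices. For $X\succeq0$, we put $X[x]:=x^HXx$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. We use the following form of the Schur test.

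\begin{proposition}\label{prop:schur}
Let $W$ have nonnegative entries, row sums at most $g_j>0$ and column sums at most $h_k$. Then $W^\top\diag(g)^{-1}W\preceq\diag(h)$.
\end{proposition}
\begin{proof}
By the Cauchy--Schwarz inequality, $|(Wx)_j|^2\le g_j\sum_kW_{jk}|x_k|^2$. Divide by $g_j$ and sum over $j$.
\end{proof}

\section{System Description}\label{sec:model}

\subsection{Generator and Inverter Models}
The grid has $n_g$ SGs and $n_i$ storage units. Let $\delta_g,\delta_i$ be the deviations of their angles from the operating point, and $P_g,P_i$ the deviations of their power outputs. As in \cite{source},
\begin{equation}\label{eq:devices}
M\ddot\delta_g+D\dot\delta_g=-P_g,\qquad \dot\delta_i=-M_pP_i,
\end{equation}
with $M=\diag(M_k)\succ0$ and $D=\diag(D_k)\succeq0$. The droop is \emph{local} if $M_p=\diag(m_{p,j})\succ0$. We also consider \emph{coordinated} droop, in which $M_p$ is any real symmetric positive definite matrix. It requires the units to exchange measurements. The power measurement filter, omitted in \eqref{eq:devices}, is restored in Proposition~\ref{prop:filter}.

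\subsection{Network Model}
The linearized power flow is
\begin{equation}\label{eq:network}
\begin{bmatrix}P_g\\P_i\end{bmatrix}=K\begin{bmatrix}\delta_g\\\delta_i\end{bmatrix},\qquad
K=\begin{bmatrix}K_{gg}&K_{gi}\\K_{ig}&K_{ii}\end{bmatrix}.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}[Network]\label{as:network}
$K$ is real symmetric, with nonpositive off-diagonal entries and nonnegative row sums. The vectors $h:=K_{gg}\one$ and $g:=K_{ii}\one$ have positive entries.
\end{assumption}

This sign pattern results from Kron reduction \cite{kron} of a lossless network with fixed voltage magnitudes and line angles below $90^\circ$. A positive row sum of $K$ represents a tie to an infinite bus. The number $g_j$ is the power that unit $j$ delivers per radian when all storage angles advance together and the SG angles are fixed. The number $h_k$ has the same meaning with the roles exchanged.

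Put $G:=\diag(g)$. Both $K_{ii}-G$ and $K_{gg}-\diag(h)$ are weighted Laplacians. Proposition~\ref{prop:schur} with $W=-K_{ig}$ therefore gives
\begin{equation}\label{eq:separator}
G\preceq K_{ii},\qquad K_{gi}G^{-1}K_{ig}\preceq\diag(h)\preceq K_{gg}.
\end{equation}

\subsection{State-Space Representation and Oscillation Modes}
In the state $(\delta_g,\dot\delta_g,\delta_i)$, the system matrix is
\[
A=\begin{bmatrix}0&I&0\\-M^{-1}K_{gg}&-M^{-1}D&-M^{-1}K_{gi}\\-M_pK_{ig}&0&-M_pK_{ii}\end{bmatrix}.
\]
A \emph{mode} is a non-real eigenvalue $\lambda$ of $A$. Its natural frequency and damping ratio are
\begin{equation}\label{eq:zeta}
\rho:=|\lambda|,\qquad \zeta:=-\Re\{\lambda\}/\rho .
\end{equation}
We call a mode \emph{inter-area} if $0.2\pi\le\rho\le2\pi$ rad/s, that is, between $0.1$ and $1$\,Hz.

\subsection{The Coupling Index}
If the storage angles are held fixed, the SGs see the stiffness $K_{gg}$. If they are free, so that $P_i=0$, the SGs see
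\[
K_0:=K_{gg}-U,\qquad U:=K_{gi}K_{ii}^{-1}K_{ig}.
\]
By \eqref{eq:separator}, $0\preceq U\preceq K_{gg}$. For $x\in\mathbb C^{n_g}\setminus\{0\}$ and a frequency $\Omega>0$, define
\begin{equation}\label{eq:index}
a(x):=\frac{U[x]}{K_{gg}[x]},\qquad
\alpha_\Omega:=\min\big\{a(x):K_0[x]\le\Omega^2M[x]\big\},
\end{equation}
with $\alpha_\Omega:=1$ if no $x$ qualifies. The \emph{coupling index} $\alpha_\Omega$ does not depend on the droop gains and is nonincreasing in $\Omega$.

Lower bounds on it are easy to certify. One has $\alpha_\Omega\ge\alpha$ whenever $U-\alpha K_{gg}+t(K_0-\Omega^2M)\succeq0$ for some $t\ge0$. In particular, $\alpha_\Omega$ is at least the smallest eigenvalue of $K_{gg}^{-1}U$. That eigenvalue is positive when $K_{gi}$ has full row rank, as is assumed in \cite{source}.

\section{Main Results: Guaranteed Damping and Its Limits}\label{sec:main}

\subsection{Characterization of the Modes}
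Let $\lambda$ be a mode under local or coordinated droop, with eigenvector $(x,\lambda x,y)$. Then $x\ne0$, because $M_pK_{ii}$ has real eigenvalues. Scale the eigenvector so that $K_{gg}[x]=1$, and put
\[
B:=M_p^{-1},\quad a:=a(x),\quad f:=-K_{ig}x,\quad y_0:=K_{ii}^{-1}f,\quad L:=\rho B[y],\quad E:=K[(x,y)].
\]
Here $y_0$ is the response of free storage angles, $L$ measures the loss in the storage units, and $E$ measures the potential energy. The last block row of the eigenvalue equation and the definition of $U$ give
\begin{equation}\label{eq:storage}
(K_{ii}+\lambda B)y=f,\qquad a=f^Hy_0=K_{ii}[y_0].
\end{equation}

\begin{lemma}[Energy Balance]\label{lem:energy}
Every mode satisfies
\begin{align}
E&=\rho^2M[x],\qquad 2\zeta E=L+\rho D[x],\label{eq:balance}\\
E&=1-a+K_{ii}[y-y_0]=1-K_{ii}[y]+2\zeta L.\label{eq:potential}
\end{align}
In particular, $\zeta\ge0$ and $a\ge\alpha_\rho$.
\end{lemma}
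\begin{proof}
Multiply the generator equation by $x^H$ and the first equation of \eqref{eq:storage} by $y^H$, and add. This yields
\[
M[x]\lambda^2+(D[x]+B[y])\lambda+E=0 .
\]
The coefficients are real, so the roots are $\lambda$ and $\overline\lambda$. Their product and sum give \eqref{eq:balance}.

Next, $E=1-2\Re\{y^Hf\}+K_{ii}[y]$. Completing the square gives the first form in \eqref{eq:potential}. Substituting $\Re\{y^Hf\}=K_{ii}[y]-\zeta L$ from \eqref{eq:storage} gives the second. Finally, $K_0[x]=1-a\le E=\rho^2M[x]$, so $x$ is admissible in the definition of $\alpha_\rho$.
\end{proof}

The ratio $a(x)$ limits the damping that any constant droop can supply to a mode of shape $x$. For one degree of freedom this is the classical limit of a spring and dashpot in series; compare \cite{hagood,main}.

\begin{proposition}[Ceiling]\label{prop:ceiling}
Let $D=0$. Under local or coordinated droop, every mode satisfies $(1+2\zeta)^2(1-a)\le1$. Thus $\zeta\le a/4+O(a^2)$ as $a\to0$.
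\end{proposition}
\begin{proof}
Put $Y=K_{ii}[y]$ and $Y'=K_{ii}[y-y_0]$. Lemma~\ref{lem:energy} gives $a=Y+Y'-2\zeta L$ and $2\zeta(1-a)=L-2\zeta Y'$. Since $K_{ii}(y_0-y)=\lambda By$, we also have $L=|y^HK_{ii}(y_0-y)|\le\sqrt{YY'}$. Hence
\[
1-(1+2\zeta)^2(1-a)=Y-2(1+2\zeta)L+(1+2\zeta)^2Y'\ge0.\qedhere
\]
\end{proof}

\subsection{A Guarantee for All Inter-Area Modes}

\begin{theorem}[Guaranteed Damping]\label{thm:floor}
Consider \eqref{eq:devices}--\eqref{eq:network} under Assumption~\ref{as:network}, and let $0<\alpha\le\alpha_\Omega$. If local gains satisfy $0<\nu_l\le m_{p,j}\,g_j\le\nu_u$ for all $j$, then every mode with $\rho\le\Omega$ has
\begin{equation}\label{eq:general}
\zeta\ge\frac{\alpha^2}{2\,(\nu_u/\rho+\alpha\rho/\nu_l)} .
\end{equation}
In particular, for any center frequency $\omega_c>0$, the rule
\begin{equation}\label{eq:rule}
m_{p,j}=\frac{\omega_c\sqrt\alpha}{g_j}
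\qquad\text{gives}\qquad
\zeta\ge\frac{\alpha^{3/2}}{2\,(\omega_c/\rho+\rho/\omega_c)} .
\end{equation}
With $\Omega=2\pi$ and $\omega_c=2\pi/\sqrt{10}$, every inter-area mode then has $\zeta\ge\alpha^{3/2}/7$. For the coordinated droop $M_p=\omega_cK_{ii}^{-1}$, the last two bounds hold with $\alpha$ in place of $\alpha^{3/2}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:energy}, $a\ge\alpha>0$. Define
\[
S:=M_p[f]/\rho+\rho B[y_0].
\]
From \eqref{eq:storage}, $a=y^H(K_{ii}+\overline\lambda B)y_0=y^H(f+\overline\lambda By_0)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
a^2\le B[y]\;M_p[f+\overline\lambda By_0]
=B[y]\big(M_p[f]-2\zeta\rho a+\rho^2B[y_0]\big)=L\,(S-2\zeta a).
\end{equation}
Thus $L>0$. Lemma~\ref{lem:energy} gives $L\le2\zeta E\le2\zeta(1+2\zeta L)$, so $\zeta>0$. Combining these inequalities and using $a\le1$, we obtain
\begin{equation}\label{eq:master}
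\frac1{2\zeta}\le\frac1L+2\zeta\le\frac S{a^2}-\frac{2\zeta}a+2\zeta\le\frac S{a^2}.
\end{equation}

For local gains, $M_p\preceq\nu_uG^{-1}$ and $B\preceq G/\nu_l$. The two parts of \eqref{eq:separator} now bound the two terms of $S$:
\[
M_p[f]\le\nu_uK_{gg}[x]=\nu_u,\qquad B[y_0]\le K_{ii}[y_0]/\nu_l=a/\nu_l .
\]
So \eqref{eq:general} holds with $a$ in place of $\alpha$. Its right side is increasing in that variable, which proves \eqref{eq:general}. Taking $\nu_l=\nu_u=\omega_c\sqrt\alpha$ gives \eqref{eq:rule}. On the inter-area band, $\omega_c/\rho+\rho/\omega_c\le11/\sqrt{10}<7/2$.

For $M_p=\omega_cK_{ii}^{-1}$ we have $S=a(\omega_c/\rho+\rho/\omega_c)$, and the last claim follows from \eqref{eq:master}.
\end{proof}

At $\rho=\omega_c$, coordinated droop gives $\zeta\ge a/4$, which meets the ceiling of Proposition~\ref{prop:ceiling} to first order. The local guarantee also survives the measurement filter.

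\begin{proposition}[Filter]\label{prop:filter}
Replace the inverter equation by $\tau\ddot\delta_i+\dot\delta_i=-M_pP_i$, with a common time constant $0<\tau\le1/\Omega$. Let $\Omega'=\Omega/\sqrt{1-\Omega\tau/2}$ and $0<\alpha\le\alpha_{\Omega'}$. Then \eqref{eq:general} holds for every non-real eigenvalue with $\rho\le\Omega$, after its right side is divided by $1+\rho^2\tau^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

\subsection{Optimality of the Exponent}
The local guarantee is weaker than the coordinated one by a factor $\sqrt\alpha$. We now show that this loss cannot be avoided. For a given system, let $\zeta^*$ be the supremum, over all constant local gains, of the smallest damping ratio of an inter-area mode (taken as $1$ if there is no such mode). Theorem~\ref{thm:floor} says that $\zeta^*\ge\alpha_{2\pi}^{3/2}/7$.

\begin{theorem}[Limit of Local Droop]\label{thm:limit}
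There are absolute constants $c,C>0$ such that the following hold for systems with $M=I$ and $D=0$ that satisfy Assumption~\ref{as:network}. Write $\alpha=\alpha_{2\pi}$.
\begin{enumerate}
\item[(i)] There are systems with $n_g=4$, $n_i=6$ and arbitrarily small $\alpha>0$ for which $\zeta^*\le C\alpha^{3/2}$.
\item[(ii)] Fix an integer $r\ge1$. Among systems with rational data, $0<\alpha\le n_g^{-r}$ and $C\alpha^{3/2}<c\alpha$, it is NP-hard to distinguish those with $\zeta^*\ge c\alpha$ from those with $\zeta^*\le C\alpha^{3/2}$.
\end{enumerate}
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\zeta^*$ within a factor polynomial in $n_g+n_i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{remark}
The obstruction is a cluster of storage units tied more strongly to each other than to the SGs. Its common motion and its internal motion call for different gains. Suppose the reciprocal gain is $b$, with $1\le b\le1/\alpha$. A mode that excites the common motion weakly receives damping of order $\alpha/b$. A mode that excites the internal motion receives damping of order $\alpha^2b$. The best compromise is $b=\alpha^{-1/2}$, which gives $\alpha^{3/2}$ and is the scaling in \eqref{eq:rule}. To do better, each cluster must choose which modes to serve, and these choices can encode a Boolean formula.
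\end{remark}

\subsection{Clocked Droop}
Theorem~\ref{thm:limit} concerns constant gains. Suppose instead that the units share a clock of period $T$. Between ticks they use zero gain and hold their angles. At each tick they briefly use a very large gain, which drives $P_i$ to zero. In the ideal limit,
\begin{equation}\label{eq:clock}
\delta_i(t)=-K_{ii}^{-1}K_{ig}\,\delta_g(nT),\qquad nT\le t<(n+1)T .
\end{equation}

No unit needs to know $K$ to realize this law. Take any local $M_p$, and apply the gains $(\kappa/\varepsilon)M_p$ during a window of length $\varepsilon$ at each tick. As $\varepsilon\to0$, the transition across the window leaves the SG states unchanged and multiplies $\delta_i+K_{ii}^{-1}K_{ig}\delta_g$ by $e^{-\kappa M_pK_{ii}}$. This matrix tends to zero as $\kappa\to\infty$. The one-period map, and hence its spectrum, therefore converges to that of \eqref{eq:clock}.

The \emph{multipliers} of \eqref{eq:clock} are the eigenvalues of the map that advances $(\delta_g,\dot\delta_g)$ by one period. We write a non-real multiplier as $\mu=e^{\lambda T}$ with $|\Im\{\lambda\}|<\pi/T$, and define $\rho$ and $\zeta$ by \eqref{eq:zeta}. Let $\omega_u^2$ be the largest eigenvalue of $M^{-1}K_{gg}$.

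\begin{theorem}[Clocked Droop]\label{thm:clock}
Let $D=0$ and $\omega_uT\le\pi/2$. Under \eqref{eq:clock}, all real multipliers lie in $[0,1]$, and every eigenvector for the multiplier $1$ is an equilibrium. Every non-real multiplier satisfies
\begin{equation}\label{eq:clockbound}
\zeta\ge\frac{\alpha}{1-\alpha}\cdot\frac1{4/(\rho T)+0.6\,\rho T}
\end{equation}
for all $\alpha\in[0,1)$ with $\alpha\le\alpha_{9\rho/8}$.
\end{theorem}
\begin{proof}
After the substitution $\delta_g\mapsto M^{1/2}\delta_g$ we may take $M=I$; the sign pattern of $K$ is not needed below. Put $W=K_{gg}^{1/2}$ and
\[
\Gamma=\cos(WT),\qquad\Sigma=W^{-1}\sin(WT),\qquad\Psi=W^{-2}(I-\Gamma).
\]
These matrices commute, $\Sigma$ is invertible, and $\Sigma^2=\Psi(I+\Gamma)$. The eigenvalues of $\Psi^{-1}$ are $\omega^2/(1-\cos\omega T)$, where $\omega$ ranges over the eigenvalues of $W$. Since $0<\omega T\le\pi/2$,
\begin{equation}\label{eq:psi}
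K_{gg}\preceq\Psi^{-1}\preceq\frac{\pi^2}{4T^2}\,I .
\end{equation}

Let $(x_n,v_n)$ be the SG state at time $nT$. Solving $\ddot\delta_g+K_{gg}\delta_g=Ux_n$ over one period gives
\[
x_{n+1}=x_n-\Psi K_0x_n+\Sigma v_n,\qquad v_{n+1}=-\Sigma K_0x_n+\Gamma v_n .
\]
An eigenvector $(x,v)$ with multiplier $\mu$ thus satisfies
\[
(\mu-1)x+\Psi K_0x=\Sigma v,\qquad(\mu I-\Gamma)v=-\Sigma K_0x .
\]
The first equation shows that $x\ne0$. Eliminate $v$, and use $\mu I-\Gamma=(\mu-1)I+\Psi K_{gg}$ and $K_{gg}=K_0+U$. The result is
\begin{equation}\label{eq:pencil}
\big((\mu-1)^2\Psi^{-1}+(\mu-1)U+2\mu K_0\big)x=0 .
\end{equation}
With $w=\Psi^{-1}[x]$, $u=U[x]$ and $k=K_0[x]$, the multiplier is therefore a root of the real polynomial
\[
p(z)=w(z-1)^2+u(z-1)+2kz .
\]

For $z>1$ we have $p(z)>0$. For $z=-t<0$, \eqref{eq:psi} gives $w\ge u+k>0$, so $p(z)=w(1+t)^2-u(1+t)-2kt>0$. If $\mu=1$, then \eqref{eq:pencil} gives $K_0x=0$, and then $v=0$. This proves the statements about real multipliers.

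If $\mu$ is not real, then $p(z)=w(z-\mu)(z-\overline\mu)$. Evaluating at $z=0$ and $z=1$ gives
\begin{equation}\label{eq:exact}
u=w(1-|\mu|^2),\qquad 2k=w|1-\mu|^2,\qquad\text{hence}\qquad
\frac{1-|\mu|^2}{|1-\mu|^2}=\frac{a(x)}{2(1-a(x))} .
\end{equation}
In particular $|\mu|\le1$, so $|1-\mu|\le\rho T$. By \eqref{eq:psi}, $k\le(\pi^2/8)\rho^2\|x\|^2\le(9\rho/8)^2\|x\|^2$. Thus $a(x)\ge\alpha$.

Put $z=-\lambda T/2$ and $\theta=\Im\{z\}$, so that $0<|\theta|<\pi/2$. The last ratio in \eqref{eq:exact} equals $\Re\{\coth z\}$. The partial fraction expansion of $\coth$ gives
\[
\Re\{\coth z\}=\sum_{l\in\mathbb Z}\frac{\Re\{z\}}{|z+\ii\pi l|^2}
\le\Re\{z\}\Big(\frac1{|z|^2}+\sum_{l\ne0}\frac1{(\theta+\pi l)^2}\Big).
\]
The last sum is even and convex in $\theta$, and it equals $1-4/\pi^2<0.6$ at $\theta=\pi/2$. Since $|z|=\rho T/2$ and $\Re\{z\}=\zeta|z|$, we conclude that
\[
\frac{\alpha}{2(1-\alpha)}\le\zeta\Big(\frac2{\rho T}+0.3\,\rho T\Big),
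\]
which is \eqref{eq:clockbound}.
\end{proof}

\begin{remark}
The systems constructed for Theorem~\ref{thm:limit} have $\omega_u^2=21$ and $\alpha_\Omega\ge\alpha_{2\pi}=\alpha$ for every $\Omega$. With $T=1/3$, clocked droop gives $\zeta\ge\alpha/20$ on the whole inter-area band. On the systems of part (i), it therefore exceeds every constant local tuning by a factor of order at least $\alpha^{-1/2}$.
\end{remark}

\subsection{Analytical Design Insights}
Theorem~\ref{thm:floor} yields a certificate made of one inequality for each machine and one interval for each inverter.

\begin{corollary}[Sizing and Tuning]\label{cor:design}
Fix a band $[\omega_1,\omega_2]$, a target $\zeta_0>0$ and a number $\alpha\in(0,1)$. Suppose that
\begin{equation}\label{eq:sizing}
h_k\ge\frac{\omega_2^2M_k}{1-\alpha}\qquad\text{for every SG }k .
\end{equation}
Then $\alpha_{\omega_2}\ge\alpha$. If, in addition,
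\begin{equation}\label{eq:window}
\frac{4\zeta_0\,\omega_2}{\alpha}\le m_{p,j}\,g_j\le\frac{\alpha^2\omega_1}{4\zeta_0}\qquad\text{for every unit }j,
\end{equation}
then every mode with $\omega_1\le\rho\le\omega_2$ has $\zeta\ge\zeta_0$.
\end{corollary}
\begin{proof}
If $K_0[x]\le\omega_2^2M[x]$, then \eqref{eq:sizing} and \eqref{eq:separator} give $K_0[x]\le(1-\alpha)K_{gg}[x]$, that is, $a(x)\ge\alpha$. Take $\nu_l$ and $\nu_u$ to be the ends of \eqref{eq:window}. Both $\nu_u/\rho$ and $\alpha\rho/\nu_l$ are then at most $\alpha^2/(4\zeta_0)$, and \eqref{eq:general} applies.
\end{proof}

Condition \eqref{eq:sizing} asks each machine to be coupled to storage in proportion to its inertia. This gives a quantitative reason to spread the storage over the grid. For example, if $h_k\ge8\pi^2M_k$ for all $k$, then $\alpha_{2\pi}\ge1/2$, and the rule \eqref{eq:rule} gives more than $5\%$ damping to every inter-area mode. Only $h$, $g$ and $M$ enter this conclusion. The ties among the SGs and the ties among the storage units can be arbitrary.

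The lower end of \eqref{eq:window} guards against the reversal observed in \cite{source}. That paper also raises the effect of reduced inertia. If all inertias are divided by $\beta^2$, the index for the band scaled by $\beta$ is unchanged. The rule \eqref{eq:rule} then gives the same guarantee on the scaled band, with gains that are $\beta$ times larger.

\section{Numerical Illustration}\label{sec:example}

Consider two identical areas, each with one SG and one storage unit, joined by a tie between the units:
\[
M=I,\quad D=0,\quad K_{gg}=-K_{gi}=16I,\quad K_{ii}=16I+24\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
The pattern $x=(1,-1)$ swings at $0.55$\,Hz with free storage angles and at $0.64$\,Hz with fixed ones, and $\alpha_{2\pi}=1/4$. With equal gains $m_{p,j}=\nu/16$, its eigenvalues solve
\[
\lambda^3+4\nu\lambda^2+16\lambda+48\nu=0 .
\]
Under clocked droop with $T=\pi/8$, its multipliers solve $4\mu^2-\mu+3=0$, by \eqref{eq:pencil}. The roots of these polynomials give the following damping ratios.

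\begin{center}
\begin{tabular}{lll}
\hline
Design & Damping ratio & Bound\\
\hline
Rule \eqref{eq:rule} with $\omega_c=4$ ($\nu=2$) & $6.1\%$ & at least $3.1\%$ (Theorem~\ref{thm:floor})\\
Best equal constant gains ($\nu\approx1.07$) & $7.7\%$ & at most $7.7\%$ (Proposition~\ref{prop:ceiling})\\
Clocked droop & $10.0\%$ & at least $9.1\%$ (Theorem~\ref{thm:clock})\\
\hline
\end{tabular}
\end{center}

Here the guarantee of Theorem~\ref{thm:floor} is within a factor of two of the damping that the rule attains. Clocked droop exceeds the ceiling that applies to this pattern under any equal constant gains.

\section{Conclusions}\label{sec:concl}

For the linearized, lossless model, the inter-area damping that constant local droop can guarantee from a coupling index $\alpha$ has worst-case order $\alpha^{3/2}$. A closed-form rule attains this order. Some networks allow nothing better, and for polynomially small $\alpha$ it is NP-hard to tell them from networks that allow order $\alpha$. Shared measurements restore a linear guarantee, and so does ideal clocked droop for undamped machines.

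The optimality is a worst-case statement, and an individual network may allow more damping than the rule provides. The best constant in the law and the complexity of tuning at a fixed $\alpha$ remain open. The model omits line losses, voltage and electromagnetic dynamics, and current limits. Both small droop gains and angle resets would need to be checked against these effects before use.

\begin{thebibliography}{99}
\bibitem{source} K. Chatterjee, R. R. Hossain, S. P. Nandanoori, S. Kundu, S. Sinha, D. Baldwin, and R. Melton, ``Grid-forming storage networks: Analytical characterization of damping and design insights,'' arXiv:2409.03244, 2024.
\bibitem{jiang} Y. Jiang, W. Chen, Z. Lyu, X. Zhang, D. Wang, and S. Hara, ``Frequency shaping control for oscillation damping in weakly-connected power network: A root locus method,'' arXiv:2601.19665, 2026.
\bibitem{wang} D. Wang, W. Chen, Y. Jiang, and S. Hara, ``Damping ratio and convergence rate analysis for inverter-based power systems via root locus,'' arXiv:2611.32111, 2026.
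\bibitem{paganini} F. Paganini and E. Mallada, ``Global analysis of synchronization performance for power systems: Bridging the theory-practice gap,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 7, 2020.
\bibitem{zhu} X. Zhu, X. He, H. Qing, and H. Geng, ``Decentralized analysis approach for oscillation damping in grid-forming and grid-following heterogeneous power systems,'' arXiv:2601.21562, 2026.
\bibitem{hagood} N. W. Hagood and A. von Flotow, ``Damping of structural vibrations with piezoelectric materials and passive electrical networks,'' \emph{J. Sound Vib.}, vol. 146, 1991.
\bibitem{main} J. A. Main and S. Krenk, ``Efficiency and tuning of viscous dampers on discrete systems,'' \emph{J. Sound Vib.}, vol. 286, 2005.
\bibitem{blondel} V. Blondel and J. N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{koerts} F. Koerts, M. B\"urger, A. van der Schaft, and C. De Persis, ``Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems,'' arXiv:1709.02629, 2017.
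\bibitem{bobrow} J. E. Bobrow, F. Jabbari, and K. Thai, ``A new approach to shock isolation and vibration suppression using a resetable actuator,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 122, 2000.
\bibitem{bupp} R. T. Bupp, D. S. Bernstein, V. Chellaboina, and W. M. Haddad, ``Resetting virtual absorbers for vibration control,'' \emph{J. Vib. Control}, vol. 6, 2000.
\bibitem{kron} F. D\"orfler and F. Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 60, 2013.
\bibitem{tovey} C. A. Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol. 8, 1984.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Call a formula in conjunctive normal form \emph{admissible} if each clause has one to three literals, on distinct variables, and each variable occurs exactly once negated and at most twice unnegated. Tovey \cite{tovey} proved that satisfiability is NP-complete for formulas with two or three variables per clause and at most three occurrences of each variable. Given such a formula, repeatedly delete the clauses containing a variable that occurs with only one sign. Then negate variables where necessary. The result is admissible, so satisfiability of admissible formulas is NP-complete.

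\subsection{Construction}
Take an admissible formula with $n$ clauses. Let $0<\eta\le c_0/n$, where $c_0\le1/4$ is a sufficiently small rational absolute constant. Clause $k$ receives two SGs, $p_k$ and $q_k$, and one \emph{private} storage unit. Variable $j$ receives a \emph{cluster} of four units $(j,1),\dots,(j,4)$. The nonzero entries of $-K_{gi}$ are the following.
\begin{itemize}
\item The private unit of clause $k$ is joined to $p_k$ and to $q_k$ with weight $1$.
\item If clause $k$ contains the $t$-th unnegated occurrence of $j$, where $t\in\{1,2\}$, then $p_k$ is joined to $(j,2t-1)$ and $q_k$ to $(j,2t)$, each with weight $1$.
\item If clause $k$ contains the negation of $j$, then $p_k$ is joined to all four units of cluster $j$ with weight $\eta$.
\end{itemize}

Let $e_k^\pm=(e_{p_k}\pm e_{q_k})/\sqrt2$, where $e_{p_k}$ and $e_{q_k}$ are coordinate vectors. Define $K_{gg}$ by
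\[
K_{gg}e_k^+=5e_k^+,\qquad K_{gg}e_k^-=\omega_k^2e_k^-,\qquad\omega_k^2:=20+k/n .
\]
Let $\Pi=I_4-\one\one^\top/4$. The matrix $K_{ii}$ is block diagonal, with entry $2$ for each private unit and block $2I_4+\eta^{-2}\Pi$ for each cluster.

The off-diagonal entries of $K$ are nonpositive, $h=5\cdot\one$ and $g=2\cdot\one$. The listed weights sum to at most $4$ at each SG and to at most $2$ at each unit. So Assumption~\ref{as:network} holds, and Proposition~\ref{prop:schur} gives
\begin{equation}\label{eq:crude}
\|K_{gi}\|^2\le8,\qquad U\preceq4I .
\end{equation}
Since $K_0\preceq21I\prec4\pi^2I$, the index $\alpha=\alpha_{2\pi}$ is the minimum of $a(x)$ over all $x\ne0$.

\subsection{The Index Has Order $\eta^2$}
The vector $f^k:=-K_{ig}e_k^-$ is supported on the clusters of the variables in clause $k$. Its part on such a cluster is
\begin{equation}\label{eq:parts}
(e_{2t-1}-e_{2t})/\sqrt2\quad\text{(unnegated literal)},\qquad
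\eta\one/\sqrt2\quad\text{(negated literal)}.
\end{equation}
These parts are eigenvectors of $K_{ii}$, with eigenvalues $2+\eta^{-2}$ and $2$ respectively. Parts belonging to different occurrences are orthogonal. Each part contributes at most $\eta^2$ to $U[e_k^-]$, and therefore
\begin{equation}\label{eq:Usmall}
U[x]\le3\eta^2\|x\|^2\qquad\text{for }x\in\operatorname{span}\{e_1^-,\dots,e_n^-\}.
\end{equation}
In particular, $\alpha\le3\eta^2/20$.

For the reverse bound, write an arbitrary $x$ as $\sum_k(s_ke_k^++d_ke_k^-)$. Let $f=-K_{ig}x$, and let $f_j\in\mathbb C^4$ be its part on cluster $j$. The entry of $f$ at the private unit of clause $k$ is $\sqrt2s_k$. If $j$ occurs unnegated in clause $k$, then two entries of $f_j$ differ by $\sqrt2d_k$, so
\[
|d_k|\le\|\Pi f_j\| .
\]
If $j$ occurs negated in clause $k$, then $\one^\top f_j=2\sqrt2\,\eta(s_k+d_k)+\sqrt2\sum_ls_l$, where $l$ runs over the at most two clauses in which $j$ is unnegated. Hence
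\[
\eta|d_k|\le\|(I-\Pi)f_j\|+|s_k|+\textstyle\sum_l|s_l| .
\]

Select one literal from each clause. Let $J_+$ and $J_-$ be the sets of variables selected unnegated and negated. Square the corresponding inequalities and sum over the clauses. Each $s_l$ and each $f_j$ appears a bounded number of times, so
\begin{equation}\label{eq:key}
c\,\eta^2\|x\|^2\le Q(x):=\sum_k|s_k|^2+\eta^2\sum_{j\in J_+}\|\Pi f_j\|^2+\sum_{j\in J_-}\|(I-\Pi)f_j\|^2 .
\end{equation}
The form of $K_{ii}$ gives $U[x]=K_{ii}^{-1}[f]\ge Q(x)/2$. With $K_{gg}\preceq21I$, we obtain
\begin{equation}\label{eq:alpha}
c\,\eta^2\le\alpha\le3\eta^2/20 .
\end{equation}

\subsection{Satisfiable Formulas}
Take a satisfying assignment. Set $m_p=\eta^2$ on the clusters of true variables and $m_p=1$ on all other units. Select a true literal from each clause, so that the variables in $J_+$ are true and those in $J_-$ are false.

The matrices $K_{ii}$ and $B$ commute. Consider an inter-area mode and a joint eigenspace on which they have eigenvalues $\ell$ and $b$. By \eqref{eq:storage}, the component $\hat f$ of $f$ in this eigenspace contributes to $L$ the amount
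\[
\frac{\rho b\,\|\hat f\|^2}{|\ell+\lambda b|^2}\ge\frac{\rho b\,\|\hat f\|^2}{(\ell+\rho b)^2}.
\]
For the private units, and for the direction $\one$ in a false cluster, $(\ell,b)=(2,1)$ and the contribution is at least $c\|\hat f\|^2$. For the range of $\Pi$ in a true cluster, $(\ell,b)=(2+\eta^{-2},\eta^{-2})$ and it is at least $c\eta^2\|\hat f\|^2$.

Thus $L\ge cQ(x)\ge c\eta^2\|x\|^2$, by \eqref{eq:key}. Since \eqref{eq:balance} gives $2\zeta\rho^2\|x\|^2=L$, we conclude that $\zeta^*\ge c\eta^2\ge c\alpha$.

\subsection{Unsatisfiable Formulas}
Take arbitrary positive local gains, which may differ within a cluster. Let $B_j$ be the block of $B$ on cluster $j$, and let $b_j$ be its largest entry. Declare $j$ true if $b_j>1/\eta$ and false otherwise. Some clause $k$ is violated by this assignment. We show that there is a mode near $\ii\omega_k$ with $\zeta\le C\eta^3$. All constants are independent of the gains and of the formula.

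\emph{Step 1: the storage block.} Let $w$ range over the disc
\[
\mathcal D=\{w\in\mathbb C:|w+\omega_k^2|\le1/(4n)\},
\]
and put $s=\ii\sqrt{-w}$, with the principal root. Then $4\le\Im\{s\}\le|s|\le5$ and $|\Re\{s\}|\le|s|/2$. Let $Z=K_{ii}+sB$. For real $\beta_1,\beta_2\ge0$,
\[
|\beta_1+s\beta_2|^2\ge\beta_1^2-|s|\beta_1\beta_2+|s|^2\beta_2^2\ge(\beta_1+|s|\beta_2)^2/4 .
\]
It follows that
\begin{equation}\label{eq:sector}
|v^HZv|\ge\tfrac12\big(K_{ii}[v]+B[v]\big)\qquad\text{for all }v .
\end{equation}
So $Z$ is invertible and $\|K_{ii}^{1/2}Z^{-1}K_{ii}^{1/2}\|\le2$. The complex symmetric matrix $F=K_{gi}Z^{-1}K_{ig}$ is analytic in $w$ and satisfies
\begin{equation}\label{eq:F}
|\tilde x^HFx|\le2\sqrt{U[\tilde x]\,U[x]}\qquad\text{for all }x,\tilde x .
\end{equation}
If $\Lambda(w):=wI+K_{gg}-F$ is singular, then $s$ is an eigenvalue of $A$.

Every $v\in\mathbb C^4$ satisfies $\|v\|^2\le8|v_l|^2+9\|\Pi v\|^2$ for each coordinate $l$, because its mean has modulus at most $|v_l|+\|\Pi v\|$. Choose $l$ where $B_j$ has the entry $b_j$, and apply \eqref{eq:sector}. For the block $Z_j$ of $Z$ on cluster $j$, this gives
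\begin{equation}\label{eq:block}
\|Z_j^{-1}\|\le\frac{18}{\min(b_j,\eta^{-2})} .
\end{equation}

\emph{Step 2: the violated clause.} Let $\phi$ be one of the parts \eqref{eq:parts} of $f^k$, lying on cluster $j$, and put $v=Z_j^{-1}\phi$.

If the literal is negated, then $j$ is true, and \eqref{eq:block} gives $\|Z_j^{-1}\|\le18\eta$. Since $\|\phi\|=\sqrt2\eta$, we get $\|v\|\le C\eta^2$ and $|\phi^\top v|\le C\eta^3$.

If the literal is unnegated, then $b_j\le1/\eta$, and \eqref{eq:block} gives $\|Z_j^{-1}B_j\|\le18$. Let $v_0=\phi/(2+\eta^{-2})$, so that $\|v_0\|\le\eta^2$ and $v=v_0-sZ_j^{-1}B_jv_0$. Then $\|v\|\le C\eta^2$. Since $Z_j$ is symmetric,
\[
|\phi^\top v-\phi^\top v_0|=|s\,v^\top B_jv_0|\le C\eta^3 .
\]

Sum over the at most three literals and use \eqref{eq:crude}. Throughout $\mathcal D$,
\begin{equation}\label{eq:column}
\|Fe_k^-\|\le C\eta^2,\qquad|(e_k^-)^\top Fe_k^--\sigma|\le C\eta^3,
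\end{equation}
where $\sigma\in[0,3\eta^2]$ is the sum of the numbers $\phi^\top v_0$. It is real and does not depend on $w$.

\emph{Step 3: the remaining directions.} Let $\Lambda_\perp$ be the compression of $\Lambda$ to the orthogonal complement of $e_k^-$. Split this space into the span of all $e_l^+$ and the span of the $e_l^-$ with $l\ne k$. By \eqref{eq:crude}, \eqref{eq:Usmall} and \eqref{eq:F}, the two diagonal blocks of $F$ have norms at most $8$ and $6\eta^2$. Its off-diagonal blocks have norm at most $4\sqrt3\,\eta$.

Since $|w+5|\ge14$, the first diagonal block of $\Lambda_\perp$ has an inverse of norm at most $1/6$. Its Schur complement differs from $\diag(w+\omega_l^2)_{l\ne k}$ by at most $14\eta^2$ in norm, and $14\eta^2\le1/(4n)$ for small $c_0$. Also $|w+\omega_l^2|\ge3/(4n)$ for $l\ne k$. The Schur complement therefore has an inverse of norm at most $2n$, and $\|\Lambda_\perp^{-1}\|\le Cn$.

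\emph{Step 4: the mode.} Take the Schur complement of $\Lambda_\perp$ in $\Lambda$. By \eqref{eq:column} and the symmetry of $F$,
\[
\det\Lambda=\det\Lambda_\perp\cdot\big(w+\omega_k^2-\sigma+R(w)\big),\qquad
|R(w)|\le C\eta^3+Cn\eta^4\le C_1\eta^3 .
\]
Here $R$ is analytic on $\mathcal D$, and $C_1$ is an absolute constant that does not depend on $c_0$, because $n\eta\le1$. For small $c_0$, the disc $|w+\omega_k^2-\sigma|\le2C_1\eta^3$ lies inside $\mathcal D$. By Rouch\'e's theorem it contains a zero $w$ of $\det\Lambda$.

Then $\lambda=\ii\sqrt{-w}$ is a mode with $4\le\rho\le5$, so it is inter-area. Moreover,
\[
2|\Re\{\lambda\}|\,\Im\{\lambda\}=|\Im\{w\}|\le2C_1\eta^3 .
\]
Hence $\zeta\le C\eta^3$. The gains were arbitrary, so \eqref{eq:alpha} gives $\zeta^*\le C\alpha^{3/2}$.

\subsection{Completion of the Proof}
For (i), use the unsatisfiable formula $(z)\wedge(\neg z)$ and let $\eta\to0$. The system has four SGs, two private units and one cluster.

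For (ii), take $\eta=c_0(2n)^{-r}$. The system has rational data and is constructed in polynomial time. By \eqref{eq:alpha}, $0<\alpha\le n_g^{-r}$, and $C\alpha^{3/2}<c\alpha$ if $c_0$ is small. Satisfiable formulas give $\zeta^*\ge c\alpha$, and unsatisfiable ones give $\zeta^*\le C\alpha^{3/2}$.

The ratio of these two levels is at least $c/\eta\ge c\,n^r$, while $n_g+n_i\le15n$. Since $r$ is arbitrary, the statement on approximation follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:filter}}\label{app:filter}

The right side of \eqref{eq:general} is at most $1/4$, so we may assume $\zeta<1/4$. Let $(x,y)$ be the angle components of an eigenvector, and define $f$, $y_0$, $L$ and $E$ as before. With $s=\lambda(1+\tau\lambda)$, the storage equation becomes $(K_{ii}+sB)y=f$.

The quadratic in the proof of Lemma~\ref{lem:energy} now has leading coefficient $M[x]+\tau B[y]>0$. Therefore
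\[
E=\rho^2M[x]+\rho\tau L>0,\qquad 2\zeta E=L+\rho D[x].
\]
Thus $\zeta\ge0$, $L\le E/2$, and $\rho^2M[x]\ge(1-\Omega\tau/2)E$. It follows that $x\ne0$ and $K_0[x]\le E\le\Omega'^2M[x]$, so $a=a(x)\ge\alpha$. Normalize $K_{gg}[x]=1$.

Put $\chi=-\Re\{s\}/\rho=\zeta+\rho\tau(1-2\zeta^2)\ge0$, and note that $|s|^2\le\rho^2(1+\rho^2\tau^2)$. The computations behind \eqref{eq:potential} and \eqref{eq:cs}, with $s$ in place of $\lambda$, give
\[
E\le1+2\chi L,\qquad a^2\le L\big((1+\rho^2\tau^2)S-2\chi a\big).
\]
Hence $L>0$ and $\zeta>0$. Since $a\le1$,
\[
\frac1{2\zeta}\le\frac EL\le\frac1L+2\chi\le\frac{(1+\rho^2\tau^2)S}{a^2}.
\]
The bound on $S$ in the proof of Theorem~\ref{thm:floor} is unchanged, and the claim follows. \hfill$\square$

\end{document}
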